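# Solving homogeneous feasibility problems in $O(n^2L\log n)$ arithmetic operations by a variant of Chubanov's method

Claude

*Autonomous unpublished manuscript*

**Abstract**

We present a deterministic variant of Chubanov's method for linear homogeneous systems in $n$ positive variables. For an integer matrix of bit size $L$ it finds an exact solution, or a certificate of infeasibility, in $O(n^2L\log n)$ arithmetic operations and comparisons, on numbers of $O(L)$ bits. Zhang and Roos needed $O(n^{4.5}L)$ operations, and the best earlier bound that is linear in $L$ is $n^{\omega+o(1)}L$, where $\omega$ is the exponent of matrix multiplication. The Basic Procedure uses the Mirror-Prox method to cut the primal and the dual problem at once, and it is called only $O(L)$ times. Most of the work is done in low precision, so that many matrix entries fit in one operand. The gain concerns the number of unit-cost operations. Neither fast matrix multiplication nor the floor function is used.

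**Keywords:** linear homogeneous systems, projection and rescaling, arithmetic complexity, mirror-prox method

## 1 Introduction

Let $A$ be an integer $m\times n$ matrix of rank $m\ge1$, with $n\ge2$. Our aim is to find a vector $x$ such that

$$Ax=0,\quad x>0, \tag{1}$$

or else a vector $\pi$ such that

$$A^T\pi\ge0,\quad A^T\pi\ne0. \tag{2}$$

By Stiemke's theorem precisely one of the two exists [18]. We write $L$ for the bit size of $A$, so $L\ge n$.

Chubanov [4] solves this problem in $O(n^4L)$ operations. His Basic Procedure (BP) either settles the problem or returns a cut, and his Main Algorithm (MA) uses the cut to rescale the columns of $A$. Roos [16] sharpened the cuts. Zhang and Roos [21] based the BP on Nemirovski's Mirror-Prox method [11]. Their bound $O(n^{4.5}L)$ is the product of $O(nL)$ calls, $O(n^{1.5})$ iterations per call and $O(n^2)$ operations per iteration. They asked whether a factor $n$ can be saved. Related methods rescale in several directions at once [6, 7], or find solutions of maximum support [6, 15].

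Interior-point methods have smaller bounds. The classical one is $O(n^3L)$ operations on numbers of $O(L)$ bits [19]. Fast matrix multiplication lowers it further [2, 5]. The latest result, due to Jiang, Kyng and Zöcklein [8], yields an expected number of $n^{\omega+o(1)}L$ operations, and the best announced estimate for the exponent is $\omega\le9/4$ [13]. Their method is the closest to ours. For each bit of accuracy it inverts a matrix, and then runs a randomized first-order method at a cost of $O(n^2\log^4n)$.

We show that $O(n^2\log n)$ operations per bit are enough for everything, whatever the value of $\omega$. The resulting bound is

$$O(n^2L\log n)$$

(Theorem 8.1). It improves the bound in [21] by a factor $n^{2.5}/\log n$. If the entries of $A$ are polynomially bounded in $n$, the method needs $O(n^3\log^2n)$ operations, which is the cost of one Gaussian elimination up to logarithms. A version for real data is given in Theorem 8.3.

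Three ideas are combined.

(i) The BP returns a cut that involves every index, either on the primal or on the dual side. Hence $O(L)$ calls suffice. Such a cut is found in $O(n)$ Mirror-Prox iterations, thanks to a bound on the central path that is known from [20] and is also basic to [8].

(ii) The next $t$ calls of the BP need only $O(t+\log n)$ leading bits of the current matrix. We exploit this recursively. The idea comes from the gcd algorithms of Lehmer [9] and Schönhage [17], and was used for lattice reduction in [12].

(iii) Short integers can be stored side by side in one longer integer. This old device is known as Kronecker substitution or binary segmentation [14].

Device (iii) does not give the result when applied directly to matrices with $L$-bit entries. It then needs operands of about $nL$ bits, and a unit-cost floor function to take them apart. Owing to (ii), our packed operands have $O(n)$ bits, and comparisons suffice to take them apart.

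Let us be precise about the scope. As in [4, 19, 21], we count arithmetic operations at unit cost, and our operands are no longer than those in [19]. Device (iii) does use that an operation on such operands counts as one; it does not save bit operations. Moreover, the improvement is for the worst case in terms of $n$ and $L$. If $m$ is much smaller than $n$, the method of [3] has a better bound. If $L$ exceeds roughly $n^{48}$, so does the strongly polynomial $O(n^{50})$ method of [10].

The paper is organized as follows. Section 2 fixes the notation. Section 3 introduces two-sided cuts and shows that a deep cut solves the problem. In Section 4 we prove that short cutting vectors exist. Section 5 deals with matrix products, and Section 6 with the Mirror-Prox method. The BP and its recursive use are the subject of Section 7, and the MA that of Section 8. Section 9 contains some final remarks.

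## 2 Preliminaries

An *operation* is an addition, subtraction, multiplication, division or comparison. The Euclidean norm and the spectral norm are both written as $\|\cdot\|$, and $\mathbf 1$ is an all-one vector. The null space and the row space of $A$ are $\mathcal L$ and $\mathcal L^\perp$.

Let $\Delta$ be a known integer upper bound for the absolute values of all minors of $A$, and put

$$\ell:=n+\lceil\log_2\Delta\rceil .$$

One may take for $\Delta$ the product of the 1-norms of the rows of $A$. Then $\ell=O(L)$.

Let $\nu$ be the least power of 2 with $\nu\ge2n$. For $t\ge1$ we define

$$p_t:=7t+3\log_2\nu+10,\qquad \varepsilon_t:=\nu\,2^{-p_t}=2^{-7t-10}\nu^{-2}. \tag{3}$$

By $[X]_t$ we denote the result of rounding each entry of $X$ down to a multiple of $2^{-p_t}$. If $X$ has at most $2n$ rows and $n$ columns, then

$$\|X-[X]_t\|\le\varepsilon_t. \tag{4}$$

Rounding is not an operation, so we must pay for it. We tabulate the powers $2^j$ with $|j|=O(\ell)$ once. If $|\xi|<2^a$, the binary digits of $\xi+2^a$ can be found from left to right, each with one comparison and at most one subtraction. Thus $[\xi]_t$ costs $O(a+p_t)$ operations, however long $\xi$ is.

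We work with bases instead of projection matrices. A *frame* is a $2n\times n$ matrix whose column space is $\mathcal S\times\mathcal S^\perp$ for some subspace $\mathcal S$ of $\mathbf R^n$. It is *balanced* if its singular values lie in $[\frac12,2]$. For $k\in\mathbf Z^n$ we put

$$D_k:=\operatorname{diag}(4^{k_1},\dots,4^{k_n}),\qquad E_k:=\begin{bmatrix}D_k^{-1}&0\\0&D_k\end{bmatrix}.$$

If $B$ is a frame and $M$ is nonsingular, then $E_kBM$ is a frame, because $(D_k^{-1}\mathcal S)^\perp=D_k\mathcal S^\perp$. For $\mathcal S=\mathcal L$ this amounts to rescaling $A$ to $AD_k$. A number is called *dyadic* if it is an integer divided by a power of 2.

**Lemma 2.1** *A balanced frame with dyadic entries and column space $\mathcal L\times\mathcal L^\perp$ can be computed in $O(n^3+n\ell)$ operations on numbers of $O(\ell)$ bits.*

**Proof:** We use fraction-free elimination [1], in which every intermediate entry is a minor of the input. First find a column basis of $A$, and append unit rows to get a nonsingular $n\times n$ matrix $\bar A$. Then bring the left block of

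$$[\,\bar A\bar A^T\ \ \bar A\,]=\bar A\,[\,\bar A^T\ \ I\,]$$

to upper triangular form. No row exchanges are needed, since this block is positive definite. By the Cauchy–Binet formula all minors are at most $2^n\Delta^2$ in absolute value.

Row $j$ of the right block becomes a nonzero integer vector $v_j$. It lies in the span of the first $j$ rows of $\bar A$ and is orthogonal to the first $j-1$ of them. So $v_1,\dots,v_m$ form an orthogonal basis of $\mathcal L^\perp$, and the other $v_j$ one of $\mathcal L$. Divide each $v_j$ by a power of 2 so that its norm lies in $[1,2)$. The columns $(0;v_j)$ for $j\le m$ and $(v_j;0)$ for $j>m$ form the frame. □

## 3 Two-sided cuts

Let $B$ be a frame, $w$ a vector in its column space $\mathcal S\times\mathcal S^\perp$, and $k\in\mathbf Z^n$. We call $(w,k)$ a *cut of depth $t$* for $B$ if

$$w+\mathbf 1\ \ge\ 2^tE_k^{-1}\mathbf 1. \tag{5}$$

With $w=(x;s)$ this means that $x_i+1\ge2^t4^{k_i}$ and $s_i+1\ge2^t4^{-k_i}$ for all $i$. The pair $(0,0)$ is a cut of depth 0.

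To explain the name, let $v\ge0$ belong to $\mathcal S$. Since $s^Tv=0$, we get $\mathbf 1^TD_k^{-1}v\le2^{-t}\mathbf 1^Tv$. In the same way $\mathbf 1^TD_kv\le2^{-t}\mathbf 1^Tv$ for all nonnegative $v\in\mathcal S^\perp$. So one rescaling shrinks the nonnegative vectors of both spaces.

The depths of successive cuts add up.

**Lemma 3.1** *Let $(w,k)$ be a cut of depth $t$ for $B$, and $(w',k')$ a cut of depth $t'$ for $E_kBM$, with $M$ nonsingular. Then $(w+2^tE_k^{-1}w',\,k+k')$ is a cut of depth $t+t'$ for $B$.*

**Proof:** The vector $E_k^{-1}w'$ lies in the column space of $B$, and

$$w+2^tE_k^{-1}w'+\mathbf 1\ge2^tE_k^{-1}(w'+\mathbf 1)\ge2^{t+t'}E_{k+k'}^{-1}\mathbf 1.\qquad\square$$

**Lemma 3.2** *Let $(w,k)$ be a cut of depth $t\ge2\ell$, with $w\in\mathcal L\times\mathcal L^\perp$. Then $O(n^3)$ operations yield vectors $x^*$ and $s^*$ such that*

$$x^*\in\mathcal L,\quad s^*\in\mathcal L^\perp,\quad x^*\ge0,\quad s^*\ge0,\quad x^*+s^*>0, \tag{6}$$

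*and also a solution of (1) or (2). If $w$ has dyadic entries of $O(\ell)$ bits, all numbers involved have $O(\ell)$ bits.*

**Proof:** Write $w=(x;s)$. Let $J=\{i:k_i\ge0\}$, with complement $\bar J$. We have $2^t-1\ge4^n\Delta^2-1>n^2\Delta^2$. So (5) gives

$$w>-\mathbf 1,\qquad x_J>n^2\Delta^2\mathbf 1,\qquad s_{\bar J}>n^2\Delta^2\mathbf 1. \tag{7}$$

Fix an index $i$. By Farkas' lemma, $\mathcal L$ or $\mathcal L^\perp$ contains a vector $v\ge0$ with $v_i>0$. We may take $v$ on an extreme ray of the cone of nonnegative vectors in that space. By Cramer's rule it can then be scaled to an integer vector with entries at most $\Delta$. If $v\in\mathcal L$, then

$$s_iv_i=-\sum_{j\ne i}s_jv_j\le n\Delta,$$

so $s_i\le n\Delta$. If $v\in\mathcal L^\perp$ we find $x_i\le n\Delta$. In view of (7), all entries of $s_J$ and $x_{\bar J}$ are therefore at most $n\Delta$ in absolute value.

Next we remove these entries. Let $A_{RU}$ be a nonsingular submatrix of $A_J$ of maximal order, with row set $R$ and column set $U\subseteq J$. These sets are empty if $A_J$ has rank 0. Let $X$ be $A_{RU}^{-1}$ times the matrix formed by the rows of $A$ in $R$. By Cramer's rule its entries are at most $\Delta$ in absolute value. Define $e$ and $f$ by

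$$e_{\bar J}=x_{\bar J},\qquad e_U=-X_{\bar J}\,x_{\bar J},\qquad e_{J\setminus U}=0,\qquad f=X^Ts_U .$$

The system $A_J\xi=-A_{\bar J}x_{\bar J}$ is consistent, since $x_J$ solves it. The vector $e_J$ satisfies its equations in $R$, and these imply the others. Hence $e\in\mathcal L$. Furthermore $f\in\mathcal L^\perp$ and $f_U=s_U$. A vector in the row space of $A_J$ is determined by its entries in $U$, so $f_J=s_J$.

The entries of $e$ and $f$ are at most $n^2\Delta^2$ in absolute value. By (7), $x^*=x-e$ is positive on $J$ and zero on $\bar J$, while $s^*=s-f$ is positive on $\bar J$ and zero on $J$. This proves (6). If $\bar J$ is empty, $x^*$ solves (1). Otherwise the solution of $A^T\pi=s^*$ solves (2). All computations can be done by fraction-free elimination on submatrices of $A$, which gives the stated bounds. □

## 4 Existence of short cutting vectors

For a cut of depth 1 it suffices to find $w=(x;s)\ge-\frac12\mathbf 1$ with $\max(x_i,s_i)\ge7$ for all $i$. We obtain it by solving the following linear system approximately:

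$$Cw\ge c,\qquad C:=\begin{bmatrix}I&0\\0&I\\I&I\end{bmatrix},\qquad c:=\begin{bmatrix}-\frac14\mathbf 1\\-\frac14\mathbf 1\\15\cdot\mathbf 1\end{bmatrix}. \tag{8}$$

The proof of the next lemma is the central path argument mentioned in the Introduction.

**Lemma 4.1** *For every subspace $\mathcal S$ of $\mathbf R^n$, system (8) has a solution $w^*\in\mathcal S\times\mathcal S^\perp$ with $\|w^*\|\le257n$.*

**Proof:** Minimize $\frac14\mathbf 1^Ta-64\sum_i\ln a_i$ over the positive vectors $a$ in $\frac14\mathbf 1+\mathcal S$. This set is nonempty and the level sets are compact, so a minimizer $a$ exists. Put $b_i=64/a_i$. Then $x=a-\frac14\mathbf 1$ lies in $\mathcal S$, and optimality says that $s=b-\frac14\mathbf 1$ lies in $\mathcal S^\perp$. Since $a_i+b_i\ge16$, the vector $w^*=(x;s)$ satisfies (8). Finally,

$$0=x^Ts=64n-\tfrac14\mathbf 1^T(a+b)+\tfrac n{16}.$$

Hence $\|w^*\|\le\mathbf 1^T(a+b)+\frac n2=256n+\frac{3n}4$. □

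## 5 Products of matrices with short entries

**Lemma 5.1** *Let $b\ge\log_2n$ be an integer. Let $X$ be an integer matrix with at most $3n$ rows and $3n$ columns, and with entries in $[-2^b,2^b]$. After $O(n^2)$ preparatory operations, each product $Xv$ with an integer vector $v$, $\|v\|_\infty\le2^b$, can be computed exactly in $O(nb)$ operations. All numbers have $O(n+b)$ bits.*

**Proof:** Put $\beta=3b+3$. Each entry of $Xv$ has absolute value at most $3n4^b<2^{\beta-1}$. Split the rows of $X$ into at most $3b$ groups of at most $\lceil n/b\rceil$ rows. For a group with rows $i_0,\dots,i_{r-1}$ we prepare the integers

$$q_j=\sum_{a=0}^{r-1}X_{i_aj}\,2^{\beta a}\quad\text{for each column } j,\qquad q_0=\sum_{a=0}^{r-1}2^{\beta a+\beta-1}.$$

For all groups together this takes $O(n^2)$ operations. Given $v$, we compute for each group, in $O(n)$ operations, the integer

$$q_0+\sum_jq_jv_j=\sum_{a=0}^{r-1}\left((Xv)_{i_a}+2^{\beta-1}\right)2^{\beta a}.$$

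The coefficients on the right lie in $[0,2^\beta)$, so they are the digits of this integer in base $2^\beta$. We find its $r\beta$ bits as in Section 2, and read off the entries $(Xv)_{i_a}$, in $O(r\beta)$ operations. Summing over the groups gives $O(nb)$ operations. All numbers have $O(r\beta)=O(n+b)$ bits. □

A product of two such matrices, taken column by column, therefore costs $O(n^2b)$ operations. The same holds for dyadic entries with $O(b)$ bits before and after the binary point.

## 6 The Mirror-Prox method with rounded iterates

### 6.1 Description of the method

In this section $B$ is a balanced frame. The method only knows a matrix $\hat B$ whose entries are multiples of $2^{-p_1}$ and which satisfies

$$\|B-\hat B\|\le2\varepsilon_1. \tag{9}$$

We put

$$\rho=2^9\nu,\qquad N=64\rho,\qquad G=C\hat B,\qquad g=c/\rho .$$

Since $\|C\|=\sqrt3$ we have $\|G\|\le4$. By (3), $\rho\varepsilon_1=2^{-8}/\nu$.

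We consider the saddle point problem $\min_u\max_\lambda\lambda^T(g-Gu)$, where $z=(u;\lambda)$ ranges over the box $Z=[-1,1]^n\times[0,1]^{3n}$. Its vector field is

$$F(z)=\begin{bmatrix}-G^T\lambda\\Gu-g\end{bmatrix},$$

which has Lipschitz constant at most 4. Let $\Pi$ be the projection onto $Z$; it just clips the coordinates. Starting at $z_0=0$ we compute, for $j=0,\dots,N-1$,

$$\hat z_j=\Pi\left(\left[z_j-\tfrac14F(z_j)\right]_1\right),\qquad z_{j+1}=\Pi\left(\left[z_j-\tfrac14F(\hat z_j)\right]_1\right). \tag{10}$$

With $\hat z_j=(\hat u_j;\hat\lambda_j)$, the output is

$$y=\frac\rho N\sum_{j=0}^{N-1}\hat u_j. \tag{11}$$

### 6.2 Convergence in spite of rounding

We adapt the analysis in [11, 21].

**Lemma 6.1** *For every $v\in Z$ and every $j$,*

$$\tfrac14F(\hat z_j)^T(\hat z_j-v)\le\tfrac12\|z_j-v\|^2-\tfrac12\|z_{j+1}-v\|^2+5\varepsilon_1 .$$

**Proof:** If $q=\Pi(z-a)$ and $v\in Z$, then $(z-a-q)^T(v-q)\le0$. This can be written as

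$$a^T(q-v)\le\tfrac12\|z-v\|^2-\tfrac12\|q-v\|^2-\tfrac12\|q-z\|^2 .$$

We apply this to the second step in (10), and to the first step with $z_{j+1}$ in the role of $v$. In these two cases $a$ differs from $\frac14F(\hat z_j)$ and $\frac14F(z_j)$, respectively, by at most $2^{-p_1}$ per entry. The diameter of $Z$ in the 1-norm is $5n$, and $10n\,2^{-p_1}\le5\varepsilon_1$. Adding the two inequalities we obtain

$$\begin{aligned}\tfrac14F(\hat z_j)^T(z_{j+1}-v)+\tfrac14F(z_j)^T(\hat z_j-z_{j+1})\le{}&\tfrac12\|z_j-v\|^2-\tfrac12\|z_{j+1}-v\|^2+5\varepsilon_1\\&-\tfrac12\|\hat z_j-z_j\|^2-\tfrac12\|\hat z_j-z_{j+1}\|^2 .\end{aligned}$$

The Lipschitz property gives

$$\tfrac14\left(F(\hat z_j)-F(z_j)\right)^T(\hat z_j-z_{j+1})\le\tfrac12\|\hat z_j-z_j\|^2+\tfrac12\|\hat z_j-z_{j+1}\|^2 .$$

The sum of the last two inequalities is the one in the lemma. □

**Theorem 6.2** *If $B$ is a balanced frame and (9) holds, the vector $y$ in (11) satisfies $C\hat By\ge c-\frac18\mathbf 1$ and $\|By-\hat By\|\le\frac18$. It is computed in $O(n^2\log n)$ operations on numbers of $O(n)$ bits.*

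**Proof:** Write the vector of Lemma 4.1 as $w^*=\rho Bu^*$. Since $B$ is balanced, $\|u^*\|\le514n/\rho\le1$. The rows of $C$ have norm at most $\sqrt2$, so (9) implies $Gu^*\ge g-3\varepsilon_1\mathbf 1$.

Let $e_i$ be a unit vector in $\mathbf R^{3n}$ and take $v=(u^*;e_i)$. Then $v\in Z$, $\|v\|^2\le2$, and

$$F(\hat z_j)^T(\hat z_j-v)=\hat\lambda_j^T(Gu^*-g)+(g-G\hat u_j)_i\ge(g-G\hat u_j)_i-9n\varepsilon_1 .$$

We average the inequality of Lemma 6.1 over $j$ and multiply by $4\rho$. This yields

$$(c-C\hat By)_i\le\rho\left(\frac4N+20\varepsilon_1+9n\varepsilon_1\right)\le\frac1{16}+\frac{29n}{256\,\nu}\le\frac18 .$$

Moreover $\|y\|\le\rho\sqrt n$, whence $\|By-\hat By\|\le2\varepsilon_1\rho\sqrt n\le\frac18$.

The entries of $G$ and of the iterates are bounded multiples of $2^{-p_1}$, and $p_1=O(\log n)$. We prepare $G$ and $G^T$ once, as in Lemma 5.1. An iteration then costs $O(n\log n)$ operations, including the rounding. There are $N=O(n)$ iterations. □

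## 7 The Basic Procedure

### 7.1 A single call

After a rescaling, the frame has to be balanced again. For this we fix a polynomial $\varphi$ with dyadic coefficients such that

$$|\sigma\varphi(\sigma^2)-1|\le\tfrac18\qquad\text{for }\tfrac19\le\sigma\le9. \tag{12}$$

It exists by the Weierstrass approximation theorem, and it does not depend on the input.

**Algorithm 1:** $[k,M,y]=\text{BP}(\hat B)$

1. Compute $y$ by (10) and (11), and put $(\hat x;\hat s)=\hat By$.
2. For each $i$ put $k_i=1$ if $\hat x_i\ge\hat s_i$, and $k_i=-1$ otherwise.
3. Put $H=E_k\hat B$ and $M=[\varphi(H^TH)]_1$.

**Lemma 7.1** *Let $B$ and $\hat B$ be as in Section 6. Then $(By,k)$ is a cut of depth 1 for $B$, and the singular values of $E_kBM$ lie in $[\frac34,\frac54]$. The BP needs $O(n^2\log n)$ operations on numbers of $O(n)$ bits.*

**Proof:** Let $By=(x;s)$. By Theorem 6.2 all entries of $\hat x$ and $\hat s$ are at least $-\frac38$, and $\max(\hat x_i,\hat s_i)>7\frac18$. If $k_i=1$ it follows that $x_i+1\ge8$ and $s_i+1\ge\frac12$. The case $k_i=-1$ is symmetric. This is (5) with $t=1$.

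The singular values of $H$ lie in $[\frac19,9]$. Let $M'=\varphi(H^TH)$. By (12) the singular values of $HM'$ lie in $[\frac78,\frac98]$, and $\|M'\|\le11$. From (4) and (9) we get

$$\|E_kBM-HM'\|\le\|E_kB\|\,\|M-M'\|+\|E_k\|\,\|B-\hat B\|\,\|M'\|\le96\varepsilon_1<\tfrac18 .$$

This proves the second statement. Horner's rule yields $M'$ exactly, with a constant number of products of matrices whose entries have $O(\log n)$ bits. The cost now follows from Lemma 5.1 and Theorem 6.2. □

### 7.2 Blocks of calls

An exact update of the frame after every call would be too expensive. Algorithm 2 performs $t$ calls, where $t$ is a power of 2, on a copy of the frame that is rounded to $p_t$ bits.

**Algorithm 2:** $[k,M,y]=\text{Block}(\tilde B,t)$

1. Put $\hat B=[\tilde B]_t$.
2. If $t=1$, return $\text{BP}(\hat B)$. Otherwise put $h=t/2$.
3. $[k',M',y']=\text{Block}(\hat B,h)$.
4. $[k'',M'',y'']=\text{Block}(E_{k'}\hat BM',h)$.
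5. Return $k=k'+k''$, $M=[M'M'']_t$ and $y=y'+2^hM'y''$.

The rounded matrices need not be frames. The next lemma shows that the output is nevertheless valid for the exact frame.

**Lemma 7.2** *Let $B$ be a balanced frame and $\|B-\tilde B\|\le\varepsilon_t$. Then the output of $\mathrm{Block}(\tilde B,t)$ has the following properties:*

*(i) $\|k\|_\infty\le t$;*

*(ii) $(By,k)$ is a cut of depth $t$ for $B$;*

*(iii) the singular values of $E_kBM$ differ from 1 by at most $\frac12-\frac1{4t}$;*

*(iv) $\|M\|\le3\cdot4^t$.*

**Proof:** Property (iv) follows from (i) and (iii), because for each $v$

$$\tfrac12\,4^{-t}\|Mv\|\le\|E_kBMv\|\le\tfrac32\|v\| .$$

We prove (i)–(iii) by induction. By (4) we have $\|B-\hat B\|\le2\varepsilon_t$. So the case $t=1$ is Lemma 7.1.

Let $t=2h$. Then $\varepsilon_t=128^{-h}\varepsilon_h$. In particular $2\varepsilon_t\le\varepsilon_h$, and the lemma applies to line 3 with the frame $B$. Hence $B'=E_{k'}BM'$ is a balanced frame, and

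$$\|B'-E_{k'}\hat BM'\|\le4^h\cdot2\varepsilon_t\cdot3\cdot4^h=6\cdot8^{-h}\varepsilon_h\le\varepsilon_h .$$

So the lemma applies to line 4 with the frame $B'$. Now (i) is clear. Since $By=By'+2^hE_{k'}^{-1}B'y''$, Lemma 3.1 gives (ii).

The singular values of $E_kBM'M''=E_{k''}B'M''$ differ from 1 by at most $\frac12-\frac1{2t}$. Rounding $M'M''$ changes them by at most $2\cdot4^t\varepsilon_t\le\frac1{4t}$. This proves (iii). □

**Theorem 7.3** *Let $t\le\nu$. Under the hypothesis of Lemma 7.2, $\mathrm{Block}(\tilde B,t)$ needs $O(n^2t\log n)$ operations. After the initial rounding of $\tilde B$, all numbers are dyadic and have $O(n)$ bits.*

**Proof:** By Lemma 7.2, the matrices $\hat B$, $M'$ and $M''$ have entries with $O(p_t)$ bits before and after the binary point. By Lemma 5.1 the products $\hat BM'$ and $M'M''$ cost $O(n^2p_t)$ operations. The same bound holds for the two roundings. The vector $y$ is computed in the ordinary way, in $O(n^2)$ operations. Hence the cost $W(t)$ satisfies

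$$W(1)=O(n^2\log n),\qquad W(t)\le2W(t/2)+O\left(n^2(t+\log n)\right).$$

The calls with parameter $h$ contribute $O\left(n^2t+n^2(t/h)\log n\right)$ in total. Summing over $h=1,2,4,\dots,t$ gives $W(t)=O(n^2t\log n)$.

As $p_t=O(n)$, the matrix computations use numbers of $O(n)$ bits. In line 5 the number of bits of $y$, before and after the point, exceeds that of $y'$ and $y''$ by $O(p_h)$. Over all levels this adds up to $O(t+\log^2n)=O(n)$. □

## 8 The Main Algorithm

The MA keeps an exact frame, but updates it only once for every $\nu$ calls of the BP.

**Algorithm 3:** Main Algorithm$(A,\Delta)$

1. Compute $B$ by Lemma 2.1. Put $w=0$, $\kappa=0$ and $t=0$.
2. While $t<2\ell$:
   - $[k,M,y]=\text{Block}(B,\nu)$;
   - $w=w+2^tE_\kappa^{-1}By$;
   - $B=E_kBM$, by ordinary matrix multiplication;
   - $\kappa=\kappa+k$ and $t=t+\nu$.
3. Apply Lemma 3.2 to $(w,\kappa)$.

**Theorem 8.1** *Let $A$ be an integer matrix of full row rank whose minors are at most $\Delta$ in absolute value, and let $\ell=n+\lceil\log_2\Delta\rceil$. The MA finds a pair satisfying (6), and a solution of (1) or (2), in $O(n^2\ell\log n)$ operations on numbers of $O(\ell)$ bits. In particular, $O(n^2L\log n)$ operations on numbers of $O(L)$ bits suffice.*

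**Proof:** Let $B_0$ be the frame of line 1. We claim that whenever the condition in line 2 is tested, $B$ is a balanced frame of the form $E_\kappa B_0M_0$, with $M_0$ nonsingular, and $(w,\kappa)$ is a cut of depth $t$ for $B_0$. This holds at the start. It is preserved because of Lemma 7.2, with $\tilde B=B$, and Lemma 3.1. On leaving the loop we have $t\ge2\ell$, so Lemma 3.2 applies.

The loop is executed $\lceil2\ell/\nu\rceil=O(\ell/n)$ times. By Theorem 7.3 the call of Block costs $O(n^3\log n)$ operations, and the other steps cost $O(n^3)$. Lines 1 and 3 need $O(n^3+n\ell)$ operations. Since $\ell\ge n$, the total is $O(n^2\ell\log n)$.

The entries of $B$ are dyadic and at most 2 in absolute value. They start with $O(\ell)$ bits after the binary point, and each pass adds at most $p_\nu+2\nu=O(n)$ bits. So they always have $O(\ell)$ bits. The same is true for $w$, because $y$ has $O(n)$ bits and $\|\kappa\|_\infty\le t=O(\ell)$. The last statement follows by choosing $\Delta$ as in Section 2. □

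**Corollary 8.2** *If the entries of $A$ are integers in $[-2^b,2^b]$, then a solution of (1) or (2) can be found in $O\left(n^3(b+\log n)\log n\right)$ operations.*

**Proof:** Take $\Delta=(n2^b)^m$. □

The matrix $A$ itself is never packed; only rounded copies of the frame are. Therefore the cost per bit is the same for real data, with exact operations on real numbers.

**Theorem 8.3** *Let $A$ be a real matrix of full row rank, and suppose that (1) has a solution in $[\sigma,1]^n$, where $\sigma>0$ need not be known. Then a solution of (1) can be found in $O\left(n^2\left(n+\log\frac1\sigma\right)\log n\right)$ operations.*

**Proof:** In Lemma 2.1 we first divide each $v_j$ by $\|v_j\|_\infty$. Then $O(\log n)$ halvings bring its norm into $[1,2)$, so the frame costs $O(n^3)$ operations. We run the loop of the MA until $w=(x;s)$ has $x>0$, extending the table of powers of 2 as needed. Each pass costs $O(n^3\log n)$ operations, and $(w,\kappa)$ remains a cut of depth $t$.

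Let $v\in[\sigma,1]^n$ solve (1). From $s^Tv=0$ and $s>-\mathbf 1$ we get $s_i\le n/\sigma$ for all $i$. Once $2^t>1+n/\sigma$, inequality (5) therefore forces $\kappa\ge0$, and hence $x\ge(2^t-1)\mathbf 1>0$. This happens after $O\left(1+\frac1n\log\frac1\sigma\right)$ passes. □

## 9 Conclusions

The question raised in [21] has a positive answer. With a BP based on the Mirror-Prox method, one can even go below the cost of a matrix inversion per bit of accuracy, unless $\omega=2$. In the unit-cost model the amortized price of a bit is that of $O(\log n)$ ordinary products of a matrix and a vector.

The result is theoretical. The constants are large, we have not implemented the method, and on a machine with fixed word length Lemma 5.1 saves at most a constant factor. The method also does not profit from a small number of rows. It would be interesting to know whether a weighted version of the cuts in Section 3 leads to $O(mnL)$ operations, up to logarithmic factors.
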